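# Exact Clifford shadow statistics from Θ(8ⁿ) outcomes: weighted 3-designs of optimal order

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutually unbiased bases reproduce the shadow channel of $n$-qubit random Clifford measurements with about $4^n$ outcomes, but they do not reproduce the variance. We determine how many outcomes a measurement needs in order to match the Clifford mean and variance exactly, for every state and every observable. For general POVMs the answer is $\Theta(8^n)$; the best earlier constructions known to us use of order $16^n$. The underlying result is that $|u|^6$ on $\mathbb R^d$ is a sum of $(1+o(1))d^3$ sixth powers of real linear forms, within a factor $6+o(1)$ of the classical lower bound. This gives positively weighted projective 3-designs and spherical 7-designs of optimal order, and an isometric embedding of $\ell_2^d$ into $\ell_6^{O(d^3)}$. The vectors are Frobenius traces of symplectic local systems, which we count with the Langlands correspondence over function fields. We do not give an efficient circuit for this measurement. Within Clifford circuits, we give an explicit weighted ensemble of $O(8^n)$ circuits with the same statistics.

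## 1 Introduction

Classical shadows predict many properties of a quantum state from one set of randomized measurements [2]. Random Clifford measurement (RCM) is the standard against which other protocols are compared, because its variance is controlled by the Hilbert–Schmidt norm of the observable. This guarantee comes from the fact that stabilizer states form a 3-design [3].

In their study of block shadows, Cho and Kim [1] derandomize Clifford measurements by searching over a list of bases, and so need that list to be short. They record two facts. The $2^n+1$ mutually unbiased bases give the Clifford shadow channel, and all $\prod_{i=1}^n(2^i+1)$ stabilizer bases give the Clifford shadow norm. The first list has optimal order, while the second has size $2^{\Theta(n^2)}$. This raises the question of how small a measurement with exactly the Clifford statistics can be.

The question is a form of an old problem about designs. Counting dimensions shows that a projective $t$-design in dimension $d$, or a spherical design of strength $2t+1$, needs $\Omega(d^t)$ points [4, 5]. This order is attained for $t\le2$ [7, 8]. To our knowledge, it was not known to be attained for any $t\ge3$, even with arbitrary positive weights.

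### 1.1 Contributions and scope

We show that the order is attained for $t=3$ with positive weights, over both $\mathbb R$ and $\mathbb C$ (Theorem 1 and Corollary 1). As a consequence, the smallest POVM with the mean and variance of RCM has $\Theta(8^n)$ outcomes. For large $n$, this also fixes the number of ancillas needed by a single measurement setting up to an additive constant of four (Theorem 2).

Our designs have unequal weights. We do not show that they split into orthonormal bases or have efficient circuits. For Clifford circuits we reduce the ensemble of [1] to $O(8^n)$ weighted circuits (Proposition 3), which leaves a gap to the lower bound $\Omega(4^n)$.

### 1.2 Related work

Positive cubature formulas on the sphere, sums of even powers, and isometric embeddings $\ell_2^d\to\ell_{2t}^N$ are equivalent objects [6]. König obtained $N=O(d^2)$ for $t=2$ [7]. Kuperberg used BCH codes to construct spherical formulas of strength 7 with $O(d^5)$ points [8]. In the complex case, combining a design for the phases with a design for the amplitudes gives weighted 3-designs with $O(d^4)$ vectors [8, 9]. We know of no smaller exact family.

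The optimal order was known once either exactness or positivity is dropped. Schechtman gave almost isometric embeddings with $N=O(d^t)$ [10], and Dillon gave designs of that size with signed weights [11]. Recent work on shadows bounds the variance of small ensembles that need not be exact 3-designs [12].

Several ideas in our proof come from arithmetic geometry. Trace functions were treated as spherical codes in [13]. Kontsevich studied the trace vectors of rank-two local systems with four singular points [14]. Counting local systems through automorphic forms goes back to Drinfeld; see [15]. What is new here is a choice of local systems whose *third* moments satisfy exact orthogonality relations, together with a count showing that the resulting orthogonal system is almost complete.

## 2 Classical shadow

Let $D=2^n$. A measurement is a finite POVM $\{E_i\}_{i=1}^N$ together with Hermitian snapshots $\hat\rho_i$. An ensemble of $N_U$ unitaries is a measurement with $N_UD$ outcomes.

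For RCM, the snapshot of the outcome state $\psi=|\psi\rangle\langle\psi|$ is $(D+1)\psi-I$. By the 3-design property, the state-dependent shadow norm is

$$\|O\|^2_{\mathrm{sh},\rho}=D\int \operatorname{Tr}(\rho\psi)\,\big[\operatorname{Tr}\big(O((D+1)\psi-I)\big)\big]^2\,d\psi .$$

We call a measurement *Clifford-equivalent* if, for every state $\rho$ and every observable $O$,

$$\sum_i\operatorname{Tr}(\rho E_i)\operatorname{Tr}(O\hat\rho_i)=\operatorname{Tr}(\rho O),\qquad \sum_i\operatorname{Tr}(\rho E_i)\big[\operatorname{Tr}(O\hat\rho_i)\big]^2=\|O\|^2_{\mathrm{sh},\rho}.$$

A *weighted projective 3-design* is a list of pure states $\psi_i$ with probabilities $p_i>0$ such that $\sum_ip_i\psi_i^{\otimes3}=\int\psi^{\otimes3}d\psi$.

**Lemma 1.** A measurement with nonzero effects is Clifford-equivalent if and only if $E_i=Dp_i\psi_i$ and $\hat\rho_i=(D+1)\psi_i-I$ for a weighted projective 3-design. In that case $N\ge D^2(D+1)/2$.

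The numerical bound is the classical one [5]. The lemma shows that effects of higher rank and other estimators cannot evade it (Appendix B.1).

## 3 Measurements with an optimal number of outcomes

**Theorem 1.** Let $q>81$ be an odd prime power and let $d\le q-19$. There are $N\le q^3+q^2+2q+1$ vectors $v_1,\dots,v_N\in\mathbb R^d$ such that

$$\sum_{i=1}^N\langle v_i,u\rangle^6=|u|^6\qquad\text{for all }u\in\mathbb R^d. \tag{1}$$

Any identity of the form (1) needs $N\ge\binom{d+2}{3}$.

**Corollary 1.** As $d\to\infty$, there exist:

1. an isometric embedding of real $\ell_2^d$ into $\ell_6^N$ with $N\le(1+o(1))d^3$;
2. a positively weighted spherical 7-design in $\mathbb R^d$ with at most $(2+o(1))d^3$ points;
3. a weighted projective 3-design in $\mathbb C^d$ with at most $(8+o(1))d^3$ states.

In each case the order $d^3$ is optimal.

**Theorem 2.** The least number $N_n$ of outcomes of a Clifford-equivalent POVM on $n$ qubits satisfies

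$$\tfrac12\,8^n<N_n\le(8+o(1))\,8^n .$$

For large $n$, such a POVM can be realized by one fixed unitary with $2n+4$ ancilla qubits, followed by computational-basis readout. Any realization of this form needs at least $2n$ ancillas.

These statements are proved in Appendices B.2 and B.3.

## 4 Construction from Frobenius traces

Constructions from codes use vectors whose entries are signs or phases. The fourth moment of such an entry is smaller than that of a Gaussian, and the known repairs increase the size by at least a factor of order $d$. In contrast, the trace of a Haar-random $4\times4$ unitary symplectic matrix has even moments $1,3,14$, against the Gaussian values $1,3,15$. Coordinate vectors can supply the missing unit. This motivates the construction below, although the proof uses no equidistribution theorem.

Let $k=\mathbb F_q$, let $s$ be a closed point of degree 3 on the affine line over $k$, and put $U=\mathbb A^1\setminus\{s\}$. Write $k_s=\mathbb F_{q^3}$ for the residue field at $s$. Fix a character $\chi$ of $k_s^\times$ with $\chi^2\ne1$, and a character $\theta$ of $\mathbb F_{q^4}^\times$ of order $q^2+1$. We view both as characters of tame inertia. We use three families.

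- $\mathcal A$ consists of the geometrically irreducible tame local systems of rank 4 on $U$ on which inertia acts as $\chi\oplus\chi\oplus\chi^{-1}\oplus\chi^{-1}$ at $s$, and as $\theta\oplus\theta^{q}\oplus\theta^{-1}\oplus\theta^{-q}$ at $\infty$.
- $\mathcal B$ consists of the geometrically irreducible tame local systems of rank 2 on $U$ on which inertia acts as $\chi\oplus\chi^{-1}$ at $s$.
- $\mathcal D$ consists of one formal object $\delta_a$ for each $a\in k$.

In $\mathcal A$ and $\mathcal B$ we keep one member of each geometric isomorphism class. It can be chosen to preserve a symplectic form, and its traces are then real (Appendix B.4).

Let $t_m(V,u)$ be the trace of the Frobenius of $\mathbb F_{q^m}$ at $u\in U(\mathbb F_{q^m})$. Let $a_V$ be the trace of a fixed Frobenius lift at $s$ on the $\chi$-eigenspace. For $V=\delta_a$, set $t_m(V,u)=-q^{m/2}\mathbf 1\{u=a\}$ and $a_V=0$. Define

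$$x_V=t_1(V,\cdot)\in X_1,\qquad y_V=t_2(V,\cdot)\in X_2,\qquad z_V=\big(t_3(V,\cdot),\sqrt6\operatorname{Re}a_V,\sqrt6\operatorname{Im}a_V\big)\in X_3 .$$

Here $X_m$ is the space of real Galois-invariant functions on $U(\mathbb F_{q^m})$, with two extra coordinates when $m=3$. Its inner product is the sum over all points and extra coordinates. Thus

$$\dim X_1=q,\qquad\dim X_2=\frac{q^2+q}2,\qquad\dim X_3=\frac{q^3+2q}3+1. \tag{2}$$

Let $\mathbf 1_k\in X_2$ be the indicator of $k$. For two objects $V,V'$, put

$$c_1=\langle x_V,x_{V'}\rangle,\qquad c_3=\frac{c_1^3}{6}+\frac{c_1\langle y_V,y_{V'}\rangle}2+\frac{\langle z_V,z_{V'}\rangle}3,\qquad e_V=\frac{|x_V|^2-\langle y_V,\mathbf 1_k\rangle}2 .$$

In the next two propositions, $q>81$ is an odd prime power.

**Proposition 1.** Every $x_V$ is nonzero. We have $e_V=q+1$ on $\mathcal A$ and $e_V=q$ on $\mathcal B\cup\mathcal D$. For $V\ne V'$,

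$$c_3=\begin{cases}q\,c_1&\text{if $V$ or $V'$ lies in }\mathcal A,\\ 0&\text{otherwise.}\end{cases}$$

**Proposition 2.** $|\mathcal A|\ge q^3-1$ and $|\mathcal B|\ge q^2+q-17$.

Proposition 1 holds because $c_1$ and $c_3$ are coefficients of an $L$-function of degree at most four (Appendix B.4). It yields one vector for each object, all pairwise orthogonal, in a space of dimension $q^3+q^2+2q+1$. By Proposition 2 (Appendices B.5–B.7), at most 19 vectors are missing from a basis. Parseval's identity then shows that the $x_V$, with positive weights, have Gaussian sixth moments on a subspace of codimension at most 19.

## 5 Clifford ensemble

If the measurement must consist of Clifford circuits, an elementary construction is available.

**Proposition 3.** For $n\ge3$, there is an explicit Clifford-equivalent weighted ensemble of at most $(D^3+3D^2)/4+1$ Clifford circuits.

The proof is in Appendix B.8. By Lemma 1, every Clifford-equivalent ensemble of $n$-qubit unitaries has at least $D(D+1)/2$ members.

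## 6 Discussion

Reproducing the Clifford variance exactly costs a factor of order $D$ more outcomes than reproducing the Clifford channel, and no more. Equivalently, the dimension-counting bound for weighted 3-designs has the right order.

Several questions remain open. We do not know whether equal weights are possible at this size, or whether $O(D^2)$ orthonormal bases, and in particular stabilizer bases, suffice. It would also be useful to find an efficient circuit. For $t\ge4$, our method would need local systems of higher rank whose pairwise $L$-functions still have small degree.

## A Preliminaries

We state the published results that we use. A local system means a lisse $\overline{\mathbb Q}_\ell$-sheaf with $\ell\nmid q$, and we fix an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. A constant twist multiplies the Frobenius at each place $v$ by $\zeta^{\deg v}$, for a fixed $\zeta$.

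### A.1 Local systems

For a tame local system $G$ on $U$, let $j_*G$ be its extension to $\mathbb P^1$ by inertia invariants. The *drop* at a point is the codimension of these invariants. Cohomology is taken over $\bar k$.

**Fact 1** [16].

(a) The $L$-function of $j_*G$ on $\mathbb P^1$ or $\mathbb A^1$ is $\prod_i\det(1-T\,\mathrm{Fr}\mid H^i_c)^{(-1)^{i+1}}$. The group $H^2_c$ is the space of geometric coinvariants, with Frobenius multiplied by $q$. The group $H^0_c$ is the space of geometric invariants on $\mathbb P^1$, and is zero on $\mathbb A^1$.

(b) The Euler characteristic is $2\operatorname{rk}G-3\operatorname{drop}_s-\operatorname{drop}_\infty$ on $\mathbb P^1$, and $\operatorname{rk}G-3\operatorname{drop}_s$ on $\mathbb A^1$.

(c) If $G$ preserves a nondegenerate symmetric form, then $H^1(\mathbb P^1,j_*G)$ carries a symplectic form that Frobenius multiplies by $q$.

(d) Suppose that $G$ is pure of weight 0. Then the eigenvalues of Frobenius on $H_c^1$ have modulus at most $\sqrt q$. At a point where inertia acts through a finite group, the eigenvalues of a Frobenius lift have modulus 1.

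### A.2 Automorphic forms

Let $F$ be the function field of $\mathbb P^1_k$, with adeles $\mathbb A_F$, and let $K=\prod_vK_v$ with $K_v=\mathrm{GL}_r(\mathcal O_v)$. Representations of $\mathrm{GL}_r(k_v)$ are viewed as representations of $K_v$.

**Fact 2** [17, 18]. Cuspidal representations of $\mathrm{GL}_r(\mathbb A_F)$ are generic and occur with multiplicity one. Those with central character of finite order correspond bijectively to irreducible rank-$r$ $\ell$-adic Galois representations that are unramified almost everywhere and have determinant of finite order. The correspondence is compatible with twists and with the local correspondence at every place. These Galois representations are pure of weight 0.

**Fact 3** [19]. The character $\theta$ defines a cuspidal representation $\tau_\theta$ of $\mathrm{GL}_4(k)$ with central character $\theta|_{k^\times}=1$. Its character vanishes on matrices whose characteristic polynomial has two distinct irreducible factors. On a unipotent matrix with $b$ Jordan blocks, it equals $-\prod_{i=1}^{b-1}(1-q^i)$.

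For $r\in\{2,4\}$, let $\tau_\chi$ be the irreducible representation of $\mathrm{GL}_r(k_s)$ parabolically induced from the character $(\chi\circ\det)\otimes(\chi^{-1}\circ\det)$ of $\mathrm{GL}_{r/2}\times\mathrm{GL}_{r/2}$. We also fix an extension of $\chi$ to $F_s^\times$.

**Fact 4** [18–20]. Let $\pi_v$ be an irreducible generic representation of $\mathrm{GL}_r(F_v)$.

(a) If $r=4$ and $\pi_\infty$ contains $\tau_\theta$, it does so once. Inertia acts on its parameter as $\theta\oplus\theta^q\oplus\theta^{-1}\oplus\theta^{-q}$.

(b) If $\pi_s$ contains $\tau_\chi$, it does so once, and $\pi_s=\operatorname{Ind}(\sigma_1\chi\otimes\sigma_2\chi^{-1})$. Here $\sigma_1,\sigma_2$ are unramified generic representations of $\mathrm{GL}_{r/2}(F_s)$, determined by $\pi_s$. Inertia acts on the parameter semisimply, with $\chi$ and $\chi^{-1}$ each occurring $r/2$ times.

(c) Suppose that $r=2$ and the first congruence subgroup has nonzero fixed vectors. Then the parameter is tame, and the fixed space has exactly one irreducible constituent of dimension greater than one, counted with multiplicity.

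(d) Suppose that $\pi_v$ contains the trivial representation of $K_v$, or contains $\tau_\theta$. Then some Whittaker function of that type is nonzero at $\operatorname{diag}(\varpi^{(r-1)c},\dots,\varpi^c,1)$, where $\varpi$ is a uniformizer. The integer $c$ depends only on the type and on the additive character.

(e) The Whittaker functional of an induced representation is the Jacquet integral of the Whittaker functionals of its factors.

## B Proofs of key results

### B.1 Proof of Lemma 1

A weighted 3-design gives a Clifford-equivalent measurement, since the defining identities involve only three moments.

Conversely, put $\sigma_i=(\hat\rho_i+I)/(D+1)$, $p_i=\operatorname{Tr}E_i/D$ and $\bar E_i=E_i/\operatorname{Tr}E_i$. Polarizing the defining identities gives

$$\sum_ip_i\,\bar E_i\otimes\sigma_i^{\otimes j}=\int\psi^{\otimes(j+1)}d\psi\qquad(j=0,1,2).$$

Hence $\sum_ip_i\operatorname{Tr}(\bar E_i\sigma_i)=\sum_ip_i\operatorname{Tr}\sigma_i^2=1$, and

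$$\sum_ip_i\|\bar E_i-\sigma_i\|_2^2=\sum_ip_i\operatorname{Tr}\bar E_i^2-1\le0 .$$

So $\sigma_i=\bar E_i$ is a pure state, and the case $j=2$ is the design condition.

Finally, suppose that a vector of $\operatorname{Sym}^2\mathbb C^D\otimes\mathbb C^D$ is orthogonal to every $|\psi_i\rangle|\psi_i\rangle|\bar\psi_i\rangle$. By the design condition, its squared overlap with $|\psi\rangle|\psi\rangle|\bar\psi\rangle$ has Haar average zero, so the vector is zero. Therefore $N\ge D^2(D+1)/2$. ∎

### B.2 Proof of Theorem 1 from Propositions 1 and 2

**Orthogonal vectors.** Let $\mathcal F=\operatorname{Sym}^3X_1\oplus(X_1\otimes X_2)\oplus X_3$. By (2), $\dim\mathcal F=q^3+q^2+q+1$. Define

$$\Phi_V=\Big(\frac{x_V^{\otimes3}}{\sqrt6},\ \frac{x_V\otimes y_V}{\sqrt2},\ \frac{z_V}{\sqrt3}\Big)\in\mathcal F,$$

so that $\langle\Phi_V,\Phi_{V'}\rangle=c_3$.

Let $\operatorname{tr}:\operatorname{Sym}^3X_1\to X_1$ contract two indices. Its adjoint sends $v$ to the symmetrization of $I\otimes v$, so $\operatorname{tr}\operatorname{tr}^*=\frac{q+2}3I$. Define $C:\mathcal F\to X_1$ by

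$$C(\varphi,\beta,\gamma)=\frac{\sqrt6}2\operatorname{tr}\varphi-\frac1{\sqrt2}\,\beta\,\mathbf 1_k ,$$

where $\beta$ is viewed as a map $X_2\to X_1$. Then

$$C\Phi_V=e_Vx_V,\qquad CC^*=\Big(\frac{q+2}2+\frac q2\Big)I=(q+1)I .$$

In $\mathcal F\oplus X_1$, set

$$\Theta_V=\begin{cases}(\Phi_V-C^*x_V,\ x_V)&V\in\mathcal A,\\ (\Phi_V,\ 0)&V\in\mathcal B\cup\mathcal D.\end{cases}$$

These vectors are nonzero because $x_V\neq0$. For $V\ne V'$, Proposition 1 gives

$$\langle\Theta_V,\Theta_{V'}\rangle=\begin{cases}c_3-2(q+1)c_1+(q+1)c_1+c_1=0&\text{if both lie in }\mathcal A,\\ c_3-qc_1=0&\text{if exactly one lies in }\mathcal A,\\ c_3=0&\text{if neither lies in }\mathcal A.\end{cases}$$

The number of objects is therefore at most $\dim(\mathcal F\oplus X_1)=q^3+q^2+2q+1$. By Proposition 2, it is at least $q^3+q^2+2q-18$. The orthogonal complement of the $\Theta_V$ thus has dimension at most 19.

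**Comparison with a Gaussian.** Write a cubic form on $X_1$ as $f(x)=\langle\varphi,x^{\otimes3}\rangle$ with $\varphi$ symmetric. Put $\tilde\varphi=(\sqrt6\varphi,0,0)\in\mathcal F$ and $\hat f=(\tilde\varphi,C\tilde\varphi)$. For every $V$,

$$\langle\hat f,\Theta_V\rangle=\langle\tilde\varphi,\Phi_V\rangle=f(x_V).$$

Let $g$ be a standard Gaussian vector in $X_1$. Since $C\tilde\varphi=3\operatorname{tr}\varphi$, Wick's formula gives

$$|\hat f|^2=6|\varphi|^2+9|\operatorname{tr}\varphi|^2=\mathbb E f(g)^2 .$$

Set $w_V=|\Theta_V|^{-2}>0$, and define a linear functional on sextic forms by

$$\Lambda(p)=\mathbb E\,p(g)-\sum_Vw_V\,p(x_V).$$

By Parseval's identity, $\Lambda(f^2)$ is the squared length of the projection of $\hat f$ onto the orthogonal complement of the $\Theta_V$. So $f\mapsto\Lambda(f^2)$ is positive semidefinite of rank at most 19.

**Removing the defect.** Write $\ell_u(x)=\langle u,x\rangle$. The vectors $u$ for which $|x|^2\ell_u$ lies in the kernel of this form make up a subspace $Y\subseteq X_1$ of dimension at least $q-19$. For $u\in Y$,

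$$\sum_{a,b}\Lambda\big((x_ax_b\ell_u)^2\big)=\Lambda\big((|x|^2\ell_u)^2\big)=0 .$$

All terms are nonnegative, so every $x_ax_b\ell_u$ lies in the kernel. Hence so does $\ell_u^3$, and $\Lambda(\ell_u^6)=0$. That is,

$$\sum_Vw_V\langle x_V,u\rangle^6=15|u|^6\qquad(u\in Y).$$

Projecting the vectors $(w_V/15)^{1/6}x_V$ onto a $d$-dimensional subspace of $Y$ gives (1). ∎

### B.3 Proofs of Corollary 1 and Theorem 2

By the prime number theorem, there is a prime $q\ge d+19$ with $q=(1+o(1))d$. The map $u\mapsto(\langle v_i,u\rangle)_i$ is then the embedding in part 1.

Sixth powers of linear forms span the sextic forms. So (1) implies $15\sum_ip(v_i)=\mathbb E\,p(g)$ for every sextic form $p$. Discard any zero vectors, and give $v_i/|v_i|$ a weight proportional to $|v_i|^6$. These points integrate sextic forms on the sphere exactly. Multiplying by powers of $|x|^2$ covers the lower even degrees, and adding antipodes covers the odd degrees. This proves part 2.

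For part 3, apply this in $\mathbb R^{2d}=\mathbb C^d$. The entries of $(|v\rangle\langle v|)^{\otimes3}$ are sextic forms in the real coordinates of $v$.

In parts 1 and 2, no nonzero cubic form can vanish at all the points, because its square is integrated exactly. So at least $\binom{d+2}3$ points are needed. The lower bound in part 3 is the last step of Appendix B.1, which holds in any dimension.

The bounds on $N_n$ now follow from Lemma 1. A rank-one POVM with at most $2^{n+a}$ outcomes has a Naimark dilation with $a$ ancilla qubits, so $a=2n+4$ suffices for large $n$. Conversely, $2^{n+a}\ge N_n>2^{3n-1}$ forces $a\ge2n$. ∎

### B.4 Proof of Proposition 1

**Rank four.** Let $V$ be a local system of the kind defining $\mathcal A$. The rank-6 system $\wedge^2V$ has drop 2 at $s$ and drop 4 at $\infty$. Its Euler characteristic on $\mathbb P^1$ is $12-6-4=2$. By Schur's lemma, $H^0$ and $H^2$ have dimension at most one. Hence both have dimension one, and $H^1=0$.

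The geometrically invariant element of $\wedge^2V$ is nondegenerate, because $V$ is geometrically irreducible. After a constant twist of $V$, Frobenius fixes it. Then $V$ is symplectic, and by Fact 1(a) the traces of $j_*\wedge^2V$ over $\mathbb P^1(k)$ sum to $1+q$.

At $\infty$, Frobenius permutes the four inertia eigenlines of $V$ cyclically. It therefore exchanges the two lines that span the inertia invariants of $\wedge^2V$, and the trace there is zero. At $u\in k$ the trace is $(t_1(V,u)^2-t_2(V,u))/2$. Hence $e_V=q+1$.

**Rank two and the formal objects.** In rank two, $\det V$ is lisse on $\mathbb A^1$ and tame at $\infty$, so it is geometrically constant. We twist it to be trivial. Then $V$ is symplectic and $e_V=\sum_{u\in k}1=q$. For $\delta_a$, the definition gives $e_V=(q+q)/2=q$.

**Reality and nonvanishing.** The normalized local systems have trivial determinant, so they are pure of weight 0 by Fact 2. They are self-dual, so their traces are real. At $s$, the symplectic form makes the $\chi^{-1}$-eigenspace dual to the $\chi$-eigenspace. By Fact 1(d), its Frobenius trace is $\bar a_V$.

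On $\mathbb A^1$, the sheaf $j_*(V\otimes V)$ has Euler characteristic $-8$ or $-2$. Its $H^2_c$ is a line with eigenvalue $q$, so $\dim H^1_c\le9$. Thus $|x_V|^2\ge q-9\sqrt q>0$. For $V=\delta_a$ we have $|x_V|^2=q$.

**Pairs.** For two local systems $V,V'$, write the $L$-function of $j_*(V\otimes V')$ on $\mathbb A^1$ as $L(T)=\exp\sum_mS_mT^m/m$. The place $s$ contributes $3(a_V\bar a_{V'}+\bar a_Va_{V'})$ to $S_3$, and nothing to $S_1$ or $S_2$. Hence

$$S_1=\langle x_V,x_{V'}\rangle,\qquad S_2=\langle y_V,y_{V'}\rangle,\qquad S_3=\langle z_V,z_{V'}\rangle .$$

It follows that $c_1$ and $c_3$ are the coefficients of $T$ and $T^3$ in $L(T)$. If $V\ne V'$, then $V\otimes V'$ has no geometric invariants or coinvariants, and it preserves a nondegenerate symmetric form. There are four cases.

1. *Both in $\mathcal A$.* The drops are 8 at $s$ and 12 at $\infty$, so $\dim H^1(\mathbb P^1)=24+12-32=4$. By Fact 1(c), the $L$-function on $\mathbb P^1$ has the form $1+bT+b'T^2+qbT^3+q^2T^4$. Frobenius permutes the four invariant lines at $\infty$ cyclically, so the local factor there is $1+O(T^4)$. Hence $c_3=qc_1$.

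2. *$V\in\mathcal A$ and $V'\in\mathcal B$.* Frobenius permutes the two inertia characters of $V'$ at $\infty$, so their orders divide $q^2-1$. Those of $V$ have order $q^2+1$, so $V\otimes V'$ has no invariants at $\infty$. The drop at $s$ is 4. Hence $\dim H^1(\mathbb P^1)=12+8-16=4$, and again $c_3=qc_1$.

3. *Both in $\mathcal B$.* The Euler characteristic on $\mathbb A^1$ is $4-6=-2$. So $L(T)$ is a polynomial of degree 2, and $c_3=0$.

4. *$V'=\delta_a$.* If $V=\delta_b$ with $b\ne a$, then $c_3=0$. Otherwise $S_m=-q^{m/2}t_m(V,a)$, so $c_1$ and $c_3$ are coefficients of $\det(1-\sqrt q\,T\,\mathrm{Fr}_a\mid V)$. In rank two this gives $c_3=0$. In rank four, $\mathrm{Fr}_a$ is symplectic, so $c_3=qc_1$. ∎

### B.5 From automorphic forms to local systems

Let $\tau=\tau_\chi\otimes\tau_\infty$ be a representation of $K$ that is trivial away from $s$ and $\infty$. For $r=4$, take $\tau_\infty=\tau_\theta$. For $r=2$, let $\tau_\infty$ range over the irreducible representations of $\mathrm{PGL}_2(k)$ of dimension greater than one. Each such $\tau$ is self-dual.

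Fix a central idele of degree one. Let $\Omega(\tau)$ be the space of functions $f:\mathrm{GL}_r(F)\backslash\mathrm{GL}_r(\mathbb A_F)\to\tau$ that are invariant under this idele and satisfy $f(g\kappa)=\tau(\kappa)^{-1}f(g)$ for $\kappa\in K$. The double cosets correspond to rank-$r$ vector bundles on $\mathbb P^1$. Let $\Omega_1(\tau)$ be the subspace supported on bundles of degree 1 modulo $r$.

**Lemma 2.** $|\mathcal A|\ge\dim\Omega_1^{\rm cusp}(\tau_\chi\otimes\tau_\theta)$ and $|\mathcal B|\ge\sum_{\tau_\infty}\dim\Omega_1^{\rm cusp}(\tau_\chi\otimes\tau_\infty)$.

*Proof.* By Facts 2 and 4, $\Omega^{\rm cusp}(\tau)$ is a sum of lines, one for each cuspidal $\pi$ that contains $\tau$ and is trivial on the chosen idele. Each such $\pi$ gives an irreducible local system with the required ramification. For $r=2$, Fact 4(c) shows that $\pi$ occurs for only one $\tau_\infty$.

The twists by $\zeta^{\deg\det}$ with $\zeta^r=1$ permute these lines, and $\Omega_1^{\rm cusp}$ is an eigenspace of this action. A free orbit contributes exactly one dimension to it. By Clifford theory, an irreducible local system with no nontrivial constant self-twist is geometrically irreducible. Distinct free orbits give distinct geometric isomorphism classes.

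It remains to show that the other orbits contribute nothing. They satisfy $\pi\cong\pi\otimes\eta$, where $\eta=(-1)^{\deg\det}$. Since $s$ has odd degree, $\eta_s$ is nontrivial, and Fact 4(b) gives $\sigma_i\cong\sigma_i\otimes\eta_s$. This is impossible for $r=2$, where the $\sigma_i$ are characters.

Let $r=4$. By multiplicity one, multiplication by $\eta$ preserves the space of $\pi$. It preserves the Whittaker functional, so it factors as $\bigotimes_vJ_v$, where $J_v$ multiplies local Whittaker functions by $\eta_v$. Each $J_v$ acts on the local type by a sign. For $v\ne s$ this sign is $+1$, because the element in Fact 4(d) has determinant of even valuation $6c$.

At $s$, let $J_1,J_2$ be the corresponding operators for $\sigma_1,\sigma_2$. By Fact 4(d), they act on the two spherical vectors by the same sign $(-1)^c$. On the induced representation, consider the operator

$$\phi(g)\longmapsto\eta_s(g)\,(J_1\otimes J_2)\,\phi(g).$$

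It intertwines $\pi_s$ with $\pi_s\otimes\eta_s$. It preserves the Jacquet integral, because $\eta_s$ is trivial on permutation matrices and on unipotent matrices. So it equals $J_s$. Vectors of type $\tau_\chi$ take spherical values on $K_s$, so $J_s$ acts on them by $(-1)^{2c}=1$.

Thus $\eta f=f$ for the form $f$ of type $\tau$ in $\pi$, and $f$ vanishes in odd degree. ∎

To compute dimensions, consider pairs $(E,W)$, where $E$ is a vector bundle and $W$ is a subspace of its fibre at $s$. Morphisms of pairs must respect the subspaces. By Mackey's formula, each isomorphism class with $\operatorname{rk}E=r$, $\deg E=1$ and $\dim W=r/2$ contributes to $\Omega_1(\tau)$ a direct summand

$$(\varepsilon\otimes\tau_\infty)^{\operatorname{Aut}(E,W)}. \tag{3}$$

Here automorphisms act on $\tau_\infty$ through the fibre at $\infty$. The character $\varepsilon=\chi(\det_W)\,\chi(\det_{E_s/W})^{-1}$ is trivial on scalars and on unipotent elements.

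Write $k_s=k(\alpha)$, where $\alpha$ is the coordinate of $s$ and $\alpha^3=m_0+m_1\alpha+m_2\alpha^2$. A map $\mathcal O(i)\to\mathcal O(j)$ is a polynomial in $T$ of degree at most $j-i$. Its value at $s$ is its value at $\alpha$, and its value at $\infty$ is the coefficient of $T^{j-i}$. We use the pairs

$$Q=(\mathcal O(1),0),\qquad P_j=(\mathcal O(j),k_s),\qquad S=\big(\mathcal O\otimes_kk_s,\ \ker(k_s\otimes_kk_s\to k_s)\big),$$

$$R=\big(\mathcal O\oplus\mathcal O,\ k_s(1,\alpha)\big),\qquad R'=\big(\mathcal O(1)\oplus\mathcal O,\ k_s(\alpha^2,1)\big).$$

Since $1,\alpha,\alpha^2$ are independent over $k$, the pairs $Q,P_j,R,R'$ have endomorphism ring $k$. An endomorphism of $S$ is determined by the scalar it induces on the quotient $k_s$, so $\operatorname{End}S=k_s$.

### B.6 Proof of Proposition 2 in rank four

Every $f\in\Omega(\tau_\chi\otimes\tau_\theta)$ is cuspidal. Indeed, by the Iwasawa decomposition it suffices to evaluate each constant term on the corresponding parabolic subgroup. There its values are fixed by a unipotent radical of $\mathrm{GL}_4(k)$, and $\tau_\theta$ has no such vectors.

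We evaluate (3) for four pairs. In each case, the maps between summands that we do not list vanish, either for degree reasons or because no nonzero polynomial of degree at most 2 vanishes at $\alpha$.

1. *$S\oplus Q$.* On constant sections, the value at $s$ of a map $S\to Q$ is multiplication by an element of $k_s$. Its image lies in $k+k\alpha$, so the map is zero. Hence $\operatorname{Aut}=k_s^\times\times k^\times$.

2. *$R\oplus R'$.* A map $R\to R'$ has a row $(b_1,b_2)$ of degree at most 1 and a constant row $(d_1,d_2)$, subject to $b_1(\alpha)+\alpha b_2(\alpha)=\alpha^2(d_1+\alpha d_2)$. This condition fixes the constant terms of $b_1,b_2$ and the leading coefficient of $b_2$. The values at $\infty$ are all the matrices $\left(\begin{smallmatrix}b&d_1+m_2d_2\\ d_1&d_2\end{smallmatrix}\right)$.

3. *$R\oplus Q\oplus P_0$.* The maps $R\to Q$ are the multiples of $(T,-1)$, and the maps $R\to P_0$ are all constant rows. The values at $\infty$ are all the matrices $\left(\begin{smallmatrix}*&0\\ *&*\end{smallmatrix}\right)$.

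4. *$P_{-1}\oplus Q\oplus R'$.* A map $P_{-1}\to R'$ is a column $(b,d_0+d_1T)$ with $\deg b\le2$ and $b(\alpha)=\alpha^2(d_0+d_1\alpha)$. Its value at $\infty$ is $(d_0+m_2d_1,d_1)$, which is arbitrary. The maps $Q\to R'$ are the multiples of the column $(1,0)$. The values at $\infty$ are all the matrices $\left(\begin{smallmatrix}*&*\\ *&0\end{smallmatrix}\right)$.

These pairs are not isomorphic to one another: the first three have automorphism groups of different orders, and only the fourth contains $\mathcal O(-1)$ as a summand.

In each case $\operatorname{Aut}=\mathsf T\ltimes\mathsf N$, where $\mathsf T$ is the product of the automorphism groups of the summands. The group $\mathsf N$ is trivial in case 1. Otherwise it acts at $\infty$ by block unipotent matrices, whose off-diagonal block runs over the $q^3$ matrices displayed.

By Fact 3, the character of $\tau_\theta$ vanishes unless the $\mathsf T$-component is scalar. So (3) has dimension

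$$\frac{\dim\tau_\theta^{\mathsf N}}{|\mathsf T/k^\times|}.$$

Suppose that $\nu$ of the $q^3$ blocks are invertible. Blocks of rank $0,1,2$ give $4,3,2$ Jordan blocks, so Fact 3 yields

$$\dim\tau_\theta^{\mathsf N}=\frac{q-1}{q^3}\Big[(q^2-1)(q^3-1)-(q^2-1)(q^3-1-\nu)+\nu\Big]=\frac{(q-1)\nu}{q}.$$

The four contributions are as follows.

| Pair | Order of $\mathsf T/k^\times$ | $\nu$ | $\dim\tau_\theta^{\mathsf N}$ | Dimension of (3) |
|---|---|---|---|---|
| $S\oplus Q$ | $q^3-1$ | – | $(q-1)(q^2-1)(q^3-1)$ | $q^3-q^2-q+1$ |
| $R\oplus R'$ | $q-1$ | $q^3-q^2$ | $q(q-1)^2$ | $q^2-q$ |
| $R\oplus Q\oplus P_0$ | $(q-1)^2$ | $q(q-1)^2$ | $(q-1)^3$ | $q-1$ |
| $P_{-1}\oplus Q\oplus R'$ | $(q-1)^2$ | $q(q-1)^2$ | $(q-1)^3$ | $q-1$ |

They sum to $q^3-1$, so Lemma 2 gives $|\mathcal A|\ge q^3-1$. ∎

### B.7 Proof of Proposition 2 in rank two

We use the pairs $R'$ and $Q\oplus P_0$, which both have underlying bundle $E_0=\mathcal O(1)\oplus\mathcal O$. The first has only scalar automorphisms and contributes $\dim\tau_\infty$ to (3). The automorphism group of the second is the diagonal torus. It contributes at least 1, because the Kirillov model of $\tau_\infty$ contains every character of this torus modulo scalars.

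There are $q$ choices of $\tau_\infty$: $(q-1)/2$ of dimension $q-1$, two of dimension $q$, and $(q-3)/2$ of dimension $q+1$. The forms supported on $E_0$ therefore have total dimension at least

$$\sum_{\tau_\infty}(\dim\tau_\infty+1)=q^2+q-1 .$$

It remains to show that cuspidality imposes at most 16 linear conditions in all.

It suffices to evaluate the constant term at diagonal elements. There its value is fixed by the upper unipotent groups at $s$ and $\infty$. It is also fixed by the diagonal matrices over $k$, which lie in both $\mathrm{GL}_2(F)$ and $K$. So it vanishes unless the Jacquet module of $\tau_\infty$ contains $\operatorname{diag}(a,b)\mapsto\chi(a/b)^{\pm1}$. Only one of our $\tau_\infty$ has this property, and we now fix it.

Let $f$ be supported on $E_0$, with value $v\in\tau$. The unipotent invariants of $\tau^\vee$ have a basis of at most four torus eigenvectors $\xi$. The constant term averages $f$ over the extensions of $\mathcal O(j+1)$ by $\mathcal O(-j)$, and only those with middle term $E_0$ contribute. Its pairing with $\xi$ is therefore a multiple of

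$$A_j=\sum_\iota\langle v,g_\iota\xi\rangle .$$

Here $\iota$ runs over the nowhere vanishing maps $\mathcal O(-j)\to E_0$, and $g_\iota\in\mathrm{SL}_2(k_s)\times\mathrm{SL}_2(k)$ has first columns $\iota(s)$ and $\iota(\infty)$.

Let $B_j$ be the same sum over all $\iota$ that are nonzero at both $s$ and $\infty$. Such a map is uniquely a monic polynomial $h$, prime to $s$, times a nowhere vanishing map. The factor $h$ multiplies the summand by a number that depends only on $h$ and $\xi$. Hence

$$B_j=A_j+\sum_{i\ge1}\mu_iA_{j-i}$$

for some constants $\mu_i$. Both sequences vanish for $j<-1$. So if all $B_j$ vanish, then all $A_j$ vanish.

For $j\ge3$, evaluation at $s$ and $\infty$ maps $\operatorname{Hom}(\mathcal O(-j),E_0)$ onto $k_s^2\times k^2$. Then $B_j$ is a multiple of the average of $\langle v,g\xi\rangle$ over $\mathrm{SL}_2(k_s)\times\mathrm{SL}_2(k)$. This is zero, because $\tau_\chi$ has no $\mathrm{SL}_2(k_s)$-invariants.

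Only $j\in\{-1,0,1,2\}$ remain, for at most four vectors $\xi$. This gives at most 16 conditions, and Lemma 2 yields $|\mathcal B|\ge q^2+q-17$. ∎

### B.8 Proof of Proposition 3

Stabilizer bases correspond to Lagrangian subspaces of $\mathbb F_2^n\oplus(\mathbb F_2^n)^*$. For a mixture of such bases, the mean and variance depend only on the probabilities that the Lagrangian contains a given point or a given isotropic plane [1, Appendix A]. The plane probabilities determine the point probabilities by double counting. So it suffices to cover every isotropic plane with the Clifford probability

$$\mu=\frac{2}{(D+1)(D+2)}.$$

On $\mathbb F_{2^m}$, consider the symmetric forms of Delsarte–Goethals type [21],

$$B(x,y)=\operatorname{Tr}\big(axy+b(x^2y+xy^2)\big),$$

with $a,b$ uniform. For $x\neq0$, the functional $B(x,\cdot)$ is uniform. It vanishes exactly when $b^2x^4+a^2x^2+bx=0$.

Let $x,y$ be independent. Comparing this polynomial with the monic quartic whose roots are the span of $x$ and $y$ shows that at most one nonzero $(a,b)$ annihilates both. Hence $(B(x,\cdot),B(y,\cdot))$ is uniform on the $2^{2m-1}$ pairs $(u,v)$ with $u(y)=v(x)$.

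Now choose a Lagrangian as follows.

- With probability $2D\mu$, take the graph of a random form $B$ with $m=n$.
- With probability $D(D-1)\mu/2$, take a uniform functional $z\ne0$ and a random form $B$ on $\ker z\cong\mathbb F_{2^{n-1}}$. Use $\{(x,u):x\in\ker z,\ u|_{\ker z}=B(x,\cdot)\}$.
- With probability $\mu$, take $0\oplus(\mathbb F_2^n)^*$.

These probabilities sum to one. Classify isotropic planes by the dimension of their projection to $\mathbb F_2^n$. If it is two, the plane is covered with probability

$$2D\mu\cdot\frac2{D^2}+\frac{D(D-1)\mu}2\cdot\frac{D/4-1}{D-1}\cdot\frac8{D^2}=\mu .$$

If it is one, only the second family covers the plane, with probability $\frac{D(D-1)\mu}2\cdot\frac1{D-1}\cdot\frac2D=\mu$. If it is zero, only the last Lagrangian covers the plane, with probability $\mu$.

The ensemble has at most $D^2+(D-1)D^2/4+1=(D^3+3D^2)/4+1$ members. ∎
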